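# Two-Sided Detection Bounds for Deception in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that perturbs its trajectory to mislead an observer needs to know how likely it is to be caught. In the deceptive linear-quadratic model of Kim et al., the observer runs a sequential likelihood ratio test, and the available guarantee is a conservative upper bound at one fixed time. We bound from both sides the probability that the statistic ever reaches the rejection threshold. Suppose that the gain of the deception pattern is bounded above and away from zero, the deception intensity is below the known well-posedness limit, and the mean of the log-likelihood ratio stays below its threshold. Then an explicit sum of integrals gives this probability up to a factor that depends on the horizon and the threshold only through one variance-to-margin ratio. The order of this dependence is optimal. For time-invariant data we also locate a critical intensity, namely the point at which the optimal average cost stops increasing. Below it, the probability is bounded by a negative power of the threshold, uniformly in the horizon. From it up to the well-posedness limit, the probability tends to one as the horizon grows. The lower bounds concern an observer that does not stop early to accept the null hypothesis.

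## I. Introduction

The trajectory of a linear-quadratic (LQ) controller reveals information about its objective. Kim, Zhou, Benvenuti, Hu and Hale [1] proposed to corrupt this information on purpose. In their model, a blue team adds a likelihood ratio term of intensity $\lambda$ to its cost. A red team watches the state and declares deception when the likelihood ratio $L_t$ reaches a threshold $U$.

The guarantee in [1, Theorem 2] is a bound of Hanson–Wright type on $\mathbb P(L_t\ge U)$ for each fixed $t$. It leaves three gaps. First, the red team can raise an alarm at any time, so the relevant event is $\{\max_t L_t\ge U\}$. Second, there is no matching lower bound, and the loss can be large: in the experiment of [1], the bound certifies about 90% where sampling indicates less than 2%. Third, it does not tell which intensities remain stealthy on long horizons. This paper addresses these three points.

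### A. Summary of Contributions

1. We show that $\mathbb P(\max_t L_t\ge U)$ is within a factor $C(1+\nu)^2$ of an explicit sum of integrals (Theorem 1). Here $\nu$ is the largest ratio of $\operatorname{Var}\log L_t$ to the margin $\log U-\mathbb E\log L_t$. As in [1], the margin must be positive. We allow the affine term in the deception pattern that [1] sets to zero, but require the pattern's gain to be bounded above and away from zero. Below the well-posedness limit of [1], $C$ is independent of the horizon, the threshold, the initial state and the reference trajectory. A refinement with windows of $m$ steps has relative error exponentially small in $m$.
2. For time-invariant data and positive intensities below that limit, we determine exactly when the detection probability is small for large $U$ uniformly in the horizon (Theorem 2). In that range we characterize the best decay exponent in $U$, and the factor in Theorem 1 is bounded over all horizons and all large thresholds.
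3. We give examples showing that the order $\nu^2$ is attained, and that the bound of [1] can exceed $0.82$ while the true probability is at most $1/U$.

### B. Related Works

The closest work is [1], whose model and controller we use unchanged. Its continuous-time predecessors are [2], [3]. In related problems, stealth is measured by an expected log-likelihood [4] or by a divergence between trajectory laws [5], rather than by the crossing probability of a sequential test.

For a single Gaussian quadratic form there are sharper Hanson–Wright inequalities [6], [7], an exact inversion formula [8], and large deviation results for time-invariant processes [9], [10]. For maxima, chaining gives upper envelopes [11], and logarithmic asymptotics are known when a suitable limiting cumulant generating function exists [12]. The exponent in Theorem 2 is of this Cramér–Lundberg type. Theorem 1 differs in being two-sided and nonasymptotic, and it assumes neither stationarity nor closed-loop stability.

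Several of our tools are classical. The lower bound uses the second moment method [13], as in the double sum method for Gaussian extremes [14]. The windowed sums come from extreme value theory [15], and Lemma 3 is a version of Kalman's return difference argument [16]. The new step is a bound on joint exceedances that decays geometrically in the time lag and is relative to the exact one-time probabilities.

### C. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|x|_M^2=x^\top Mx$. We set $a\wedge b=\min\{a,b\}$ and $\mathbb E[X;E]=\mathbb E[X\mathbb I_E]$. A *Gaussian quadratic* is a polynomial of degree at most two in a standard Gaussian vector.

## II. Preliminaries and Problem Statements

### A. The Deception Model

We recall the model of [1]. The state $x_t=(v_t,p_t)\in\mathbb R^{2n}$ and control $u_t=(\alpha_t,\beta_t)$ satisfy
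$$x_{t+1}=Ax_t+u_t+w_t,\qquad A=\begin{bmatrix}I&0\\ I&I\end{bmatrix},\qquad 0\le t<T,\tag{1}$$
with $x_0$ deterministic. The $w_t$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\Sigma_z^2,\Sigma_y^2)$ and $\Sigma_z,\Sigma_y\succ0$. Put $z_t=\Sigma^{-1/2}w_t$ and $\mathcal F_t=\sigma(z_0,\dots,z_{t-1})$. Given positive definite weights and a reference $\bar v_t$, the primary cost is
$$J^{\rm primary}=\tfrac12\mathbb E\Big[\sum_{t<T}\big(|\alpha_t|^2_{R_\alpha}+|\beta_t|^2_{R_\beta}+|v_t-\bar v_t|^2_{R_v}\big)+|v_T-\bar v_T|_{T_v}^2\Big].$$

The red team tests $\mathsf H_0:\beta_t=0$ against $\mathsf H_1:\beta_t=F_tx_t+f^d_t$, where $F_t=[F^b_t\ \ F^c_t]$. Define
$$\phi_t=\Sigma_y^{-1}(F_tx_t+f^d_t),\qquad b_t=\Sigma_y^{-1}\beta_t,\qquad \xi_t=\Sigma_y^{-1}(p_{t+1}-p_t-v_t).$$
Given $\mathcal F_t$, the vector $\xi_t$ has law $\mathcal N(b_t,I)$. The log-likelihood ratio is
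$$\ell_t:=\log L_t=\sum_{k<t}\big(\phi_k^\top\xi_k-\tfrac12|\phi_k|^2\big).\tag{2}$$

The blue team minimizes $J^{\rm primary}-\lambda\mathbb E\ell_T$. Its running cost $r_t$ is the primary running cost plus $\frac\lambda2(|b-\phi|^2-|b|^2)$. Let $\lambda_0$ be the smallest eigenvalue of $\Sigma_yR_\beta\Sigma_y$. Then
$$2r_t(x,u)\ge|\alpha|^2_{R_\alpha}+|v-\bar v_t|^2_{R_v}+(\lambda_0-\lambda)|b|^2+\lambda|b-\phi|^2.\tag{3}$$
Up to a constant, $r_t=\frac12x^\top Q_tx+x^\top N_tu+\frac12u^\top Ru+x^\top c^x_t+u^\top c^u_t$ for deterministic vectors $c^x_t,c^u_t$, where
$$R=\operatorname{diag}(R_\alpha,R_\beta),\quad Q_t=\operatorname{diag}(R_v,0)+\lambda F_t^\top\Sigma_y^{-2}F_t,\quad N_t=[\,0\ \ -\lambda F_t^\top\Sigma_y^{-2}\,].$$

**Lemma 1** (Optimal control [1, Section III-C and Theorem 1]). *Let $0\le\lambda\le\lambda_0$. The recursion*
$$H_t=R+P_{t+1},\quad K_t=H_t^{-1}(N_t^\top+P_{t+1}A),\quad P_t=Q_t+A^\top P_{t+1}A-K_t^\top H_tK_t,\tag{4}$$
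*with $P_T=\operatorname{diag}(T_v,0)$, is well defined, and $P_t\succeq0$. The optimal control is $u_t=-K_tx_t+a_t$, where*
$$a_t=-H_t^{-1}(c^u_t+\mathbf s_{t+1}),\quad \mathbf s_t=c^x_t-K_t^\top c^u_t+(A-K_t)^\top\mathbf s_{t+1},\quad \mathbf s_T=(-T_v\bar v_T,0).\tag{5}$$

This control is used throughout. By (4), its closed-loop matrix is
$$A_t:=A-K_t=H_t^{-1}(RA-N_t^\top),\qquad\text{with } H_t\succeq R.\tag{6}$$
Substituting the closed loop into (2) gives
$$\ell_t=c_t+g_t^\top z+\tfrac12z^\top M_tz,\qquad z=(z_0,\dots,z_{t-1}),\tag{7}$$
with deterministic coefficients and $M_t$ symmetric. In particular, $\operatorname{Var}\ell_t=|g_t|^2+\frac12\|M_t\|_F^2$.

### B. Sequential Detection

**Definition 1.** Fix $U>1$. Let $h=\log U$, $E_t=\{\ell_t\ge h\}$ and $q_t=\mathbb P(E_t)$. The *detection probability* is $P_{\rm det}=\mathbb P(E_1\cup\dots\cup E_T)$.

Wald's test [17] also has a lower threshold, at which it stops and accepts $\mathsf H_0$. Like the stealthiness criterion of [1], Definition 1 ignores that threshold. Our upper bounds therefore hold for Wald's test with any lower threshold. Our lower bounds concern a red team that keeps watching.

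In this notation, [1, Theorem 2] states that, if $f^d\equiv0$, then
$$q_t\le\exp\Big(-\frac{\varepsilon_1^2}{2|g_t|^2}\Big)+\exp\Big(-\Big(\frac{\varepsilon_2^2}{2\|M_t\|_F^2}\wedge\frac{\varepsilon_2}{4\|M_t\|}\Big)\Big)\tag{8}$$
for $\varepsilon_1,\varepsilon_2>0$ with $\varepsilon_1+\varepsilon_2=h-\mathbb E\ell_t$.

### C. Problem Statements

**Problem 1.** *Find matching upper and lower bounds on $P_{\rm det}$.*

**Problem 2.** *For time-invariant data, decide which intensities remain stealthy as $T\to\infty$.*

**Problem 3.** *Test the sharpness of these results, and of (8), on solvable instances.*

## III. Two-Sided Detection Bounds

We solve Problem 1 under the following condition.

**Assumption 1.** There are constants $\underline f,\bar f$ with $0<\underline f\le\|F_t\|\le\bar f$ for all $t<T$.

Some nondegeneracy is needed. If the pattern vanishes on an interval, then $\ell_t$ is frozen there and the events $E_t$ coincide.

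### A. Spectrum of the Test Statistic

Define
$$\delta=\frac{\min_{t<T}\|\Sigma_y^{-1}F_t\Sigma^{1/2}\|}{\big(1+\max_{t<T}\|\Sigma^{-1/2}A_t\Sigma^{1/2}\|\big)^2},\qquad \kappa=\min\{k\ge0: M_t\preceq kI\text{ for }1\le t\le T\}.\tag{9}$$
The first lemma says that feedback cannot cancel the randomness entering the statistic.

**Lemma 2.** *Let $0\le\lambda\le\lambda_0$, let Assumption 1 hold, and let $0\le s<t\le T$. The Hessian of $\ell_t$ in the variables $z_s,\dots,z_{t-1}$ has at least $(t-s-1)/3$ eigenvalues of modulus at least $\delta$.*

*Proof.* See Appendix B. ∎

The second lemma uses the optimality of the controller.

**Lemma 3.** *If $0\le\lambda<\lambda_0$, then $\kappa\le\max_{t<T}\|\Sigma^{1/2}H_t\Sigma^{1/2}\|/(\lambda_0-\lambda)$.*

*Proof.* See Appendix C. ∎

### B. Probabilistic Bounds

For an integer $m\ge0$, and with $E_s=\emptyset$ for $s\le0$, let
$$W_m=\sum_{t=1}^T\mathbb P\big(E_t\setminus(E_{t-1}\cup\dots\cup E_{t-m})\big).\tag{10}$$
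The first of these sums, $W_0=\sum_tq_t$, is explicit. If $\ell_t$ is not constant, classical Fourier inversion (cf. [8]) gives
$$q_t=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\theta}\frac{\exp\big(\zeta(c_t-h)+\frac{\zeta^2}2g_t^\top(I-\zeta M_t)^{-1}g_t\big)}{\det(I-\zeta M_t)^{1/2}}\,\frac{d\zeta}{\zeta}\tag{11}$$
for any $\theta>0$ with $\theta M_t\prec I$. The principal square root is taken for each eigenvalue, and the integral converges absolutely.

**Theorem 1** (Two-sided detection bound). *Let $0\le\lambda\le\lambda_0$, let Assumption 1 hold, and suppose that $\mathbb E\ell_t<h$ for $1\le t\le T$. Set*
$$\nu=\max_{1\le t\le T}\frac{\operatorname{Var}\ell_t}{h-\mathbb E\ell_t},\qquad\gamma=\frac1{14000}\Big(\frac{\delta}{\delta+2\kappa+8\nu}\Big)^2.$$
*Then*
$$\frac\gamma5\,W_0\le P_{\rm det}\le W_0,\tag{12}$$
*and, for every $m\ge0$,*
$$P_{\rm det}\le W_m\le\big(1+11\gamma^{-2}e^{-\gamma m}\big)P_{\rm det}.\tag{13}$$
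*If $\lambda<\lambda_0$, then $\gamma\ge c(1+\nu)^{-2}$. The constant $c>0$ depends only on $\lambda,\lambda_0,\underline f,\bar f$ and the extreme eigenvalues of $R,R_v,T_v,\Sigma$. It does not depend on $T$, $U$, $n$, $x_0$, $\bar v$ or $f^d$.*

*Proof.* See Appendix D. ∎

The inequalities $P_{\rm det}\le W_m$ are elementary. The content of the theorem is the reverse direction, which holds however small $P_{\rm det}$ is. We have not optimized the numerical constants, so the factor $5/\gamma$ improves on the trivial factor $T$ only for long horizons.

**Remark 1.** If $\mathbb E\ell_t\ge h$ for some $t$, then $P_{\rm det}\ge1/256$ by Lemma 6 in Appendix A. So the order of $P_{\rm det}$ is also known when the hypothesis on the mean fails.

**Remark 2.** Direct sampling is impractical for very small tolerances [1]. The estimator studied in [18] picks $t$ with probability $q_t/W_0$, draws a trajectory conditioned on $E_t$, and returns $W_0/\sum_s\mathbb I_{E_s}$. It is unbiased for $P_{\rm det}$ and at most $W_0$. Under the hypotheses of Theorem 1, its variance is therefore at most $(5/\gamma)P_{\rm det}^2$.

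## IV. Stealthy Deception over Long Horizons

We turn to Problem 2.

**Assumption 2.** The data $F_t\equiv F\neq0$, $f_t^d\equiv f^d$ and $\bar v_t\equiv\bar v$ are constant in time. All model data, including $x_0$, are fixed as $T$ varies.

For each $T$, the blue team uses the optimal control for that horizon. Let $J_T^*(\lambda)$ be the minimal value of $J^{\rm primary}-\lambda\mathbb E\ell_T$, and define
$$\theta^*(\lambda)=\sup\Big\{\theta\ge0:\ \sup_{T}\max_{t\le T}\mathbb E L_t^\theta<\infty\Big\}.$$

**Theorem 2** (Critical intensity). *Under Assumption 2, the limit $\bar J(\lambda)=\lim_{T\to\infty}J^*_T(\lambda)/T$ exists on $(0,\lambda_0)$, where it is concave and continuously differentiable. There is $\lambda_c\in(0,\lambda_0]$ such that $\{\lambda:\bar J'(\lambda)>0\}=(0,\lambda_c)$, and the following hold.*

*(a) Let $0<\lambda<\lambda_c$. Then $\theta^*(\lambda)>0$, and*
$$\sup_{T\ge1,\ U>1}U^{\theta}P_{\rm det}$$
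*is finite for $\theta<\theta^*(\lambda)$ and infinite for $\theta>\theta^*(\lambda)$. Moreover, there are $U_0$ and $\gamma_0>0$ such that (12) and (13) hold with $\gamma_0$ in place of $\gamma$, for all $T$ and all $U\ge U_0$.*

*(b) Let $\lambda_c\le\lambda<\lambda_0$. Then $P_{\rm det}\to1$ as $T\to\infty$, for every fixed $U$.*

*Proof.* See Appendix E. ∎

If $\lambda_c<\lambda_0$, it is the smallest maximizer of the concave function $\bar J$, so it can be found without sampling. When $\bar v=f^d=0$, we have $\bar J(\lambda)=\frac12\operatorname{Tr}(P\Sigma)$, where $P$ is the limit of the Riccati iterates (4).

## V. Examples

We address Problem 3 by exact calculation. No simulations are used.

### A. Patterns That Depend Only on Velocity

Let $F_t^c\equiv0$. The costs do not involve $p$, so $\beta_t$ minimizes the running cost pointwise:
$$b_t=\lambda(\Sigma_yR_\beta\Sigma_y)^{-1}\phi_t,\qquad\text{hence}\qquad\phi_t^\top b_t\le(\lambda/\lambda_0)|\phi_t|^2.\tag{14}$$
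Also,
$$\mathbb E[e^{\theta(\ell_{t+1}-\ell_t)}\mid\mathcal F_t]=\exp\big(\theta\phi_t^\top b_t-\tfrac12\theta(1-\theta)|\phi_t|^2\big).$$
For $\lambda<\lambda_0/2$, the process $L_t^{1-2\lambda/\lambda_0}$ is thus a supermartingale. Ville's maximal inequality gives $P_{\rm det}\le U^{-(1-2\lambda/\lambda_0)}$ on every horizon.

Suppose in addition that $n=1$ and Assumption 2 holds. Then equality holds in (14), and $\phi$ is independent of the position noise. Hence
$$\mathbb EL_t^\theta=\mathbb E\exp\Big(\tfrac\theta2\big(\theta-1+2\lambda/\lambda_0\big)\sum_{k<t}\phi_k^2\Big).$$
By Jensen's inequality this is unbounded when the coefficient of the sum is positive. Therefore $\lambda_c=\lambda_0/2$, and $\theta^*(\lambda)=1-2\lambda/\lambda_0$ for $\lambda<\lambda_c$.

### B. The Order $\nu^2$ Is Attained

In the same scalar model, take $\lambda=\lambda_0/2$, so that $\mathbb E\ell_t=0$. Lemma 2 and (21) give $c_1(t-1)\le\operatorname{Var}\ell_t\le c_2t$, with positive constants independent of $T$. Choose $h=c_3\sqrt T$ with $c_3>0$ small. For large $T$, Lemma 6 gives $q_t\ge1/256$ whenever $t\ge T/2$. Thus $W_0/P_{\rm det}\ge T/512$, while $\nu$ is of order $\sqrt T$.

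### C. Comparison with the Earlier Bound

Let $n=1$ and $\lambda=0$. Let Assumption 2 hold with $F^c\ne0$, $x_0=0$ and $\bar v=f^d=0$. Then $g_T=0$, so the right side of (8) at $t=T$ is at least
$$\exp\big(-(h-\mathbb E\ell_T)^2/(4\operatorname{Var}\ell_T)\big).$$
Here $v$ is a stable autoregression whose coefficient converges geometrically away from time $T$, and $p$ accumulates $v$ and white noise. Hence $\operatorname{Cov}(\phi_i,\phi_k)=c(i\wedge k)+O(1)$ for some $c>0$.

The martingale $\sum\phi_k\xi_k$ has variance $O(T^2)$, and $\operatorname{Var}\sum\phi_k^2=2\sum_{i,k}\operatorname{Cov}(\phi_i,\phi_k)^2$. It follows that $\mathbb E\ell_T\sim-cT^2/4$ and $\operatorname{Var}\ell_T\sim c^2T^4/12$. For every fixed $U$, the bound (8) therefore has limit inferior at least $e^{-3/16}>0.82$. Yet $L_t$ is a martingale in this case, so $q_T\le P_{\rm det}\le1/U$.

## VI. Conclusion

For nondegenerate patterns, we replaced the fixed-time upper bound of [1] by two-sided bounds on the probability of ever reaching the threshold. For time-invariant data, we showed that long-horizon stealth is decided by the slope of the optimal average cost. Two questions remain open: a matching lower bound when the red team may stop and accept $\mathsf H_0$, and numerical constants small enough for (12) to be sharp on short horizons.

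## Appendix

### A. Supporting Lemmas

After a rotation, a Gaussian quadratic has the form $X=c+\sum_i(\frac12\omega_i\zeta_i^2+g_i\zeta_i)$ with independent standard Gaussians $\zeta_i$. The function $\Lambda(\theta)=\log\mathbb Ee^{\theta X}$ is finite exactly when $\theta\omega_i<1$ for all $i$. In that case
$$\begin{aligned}\Lambda(\theta)&=\theta c+\sum_i\Big[-\tfrac12\log(1-\theta\omega_i)+\frac{\theta^2g_i^2}{2(1-\theta\omega_i)}\Big],\\ \Lambda''(\theta)&=\sum_i\Big[\frac{\omega_i^2}{2(1-\theta\omega_i)^2}+\frac{g_i^2}{(1-\theta\omega_i)^3}\Big].\end{aligned}\tag{15}$$
In particular,
$$\Lambda''(\theta)\le8\operatorname{Var}X\qquad\text{if }\theta\omega_i\le\tfrac12\text{ for all }i.\tag{16}$$

**Lemma 4** (Gross [19], Talagrand [20]). *Let $\zeta$ be a standard Gaussian vector.*

*(i) If $f$ is locally Lipschitz, and $f(\zeta)$ and $\nabla f(\zeta)$ are square integrable, then $\mathbb E[f^2\log f^2]-\mathbb Ef^2\log\mathbb Ef^2\le2\mathbb E|\nabla f|^2$.*

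*(ii) If the law of $\zeta'$ has relative entropy $D$ with respect to that of $\zeta$, there is a coupling with $\mathbb E|\zeta'-\zeta|^2\le2D$.*

**Lemma 5** (Overshoot). *Let $X$ be a Gaussian quadratic and let $\vartheta>0$ satisfy $\Lambda(\vartheta)<\infty$ and $\Lambda'(\vartheta)\le0$. Then*
$$\mathbb E[e^{\vartheta X/16};X\ge0]\le e\,\mathbb P(X\ge0).$$

*Proof.* Let $E=\{X\ge0\}$. The claim is trivial if $X$ is constant or $\mathbb P(E)=0$, so we exclude these cases. Rescale $X$ so that $\vartheta=2$. Then $\omega_i<1/2$ for all $i$.

Define $d\tilde{\mathbb P}=e^{X-\Lambda(1)}d\mathbb P$. Under $\tilde{\mathbb P}$, the $\zeta_i$ are independent Gaussians with variances $1/(1-\omega_i)$. After standardizing them, $X$ is a Gaussian quadratic with eigenvalues $\tilde\omega_i=\omega_i/(1-\omega_i)\in(-1,1)$ and some linear coefficients $\tilde g_i$. Gradients below are taken in the standardized variables. Thus $\nabla X$ is 1-Lipschitz, and $\tilde{\mathbb E}|\nabla X|^2=\sum_i(\tilde\omega_i^2+\tilde g_i^2)>0$.

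Let $D=-\log\tilde{\mathbb P}(E)$ and $\tilde\Lambda(\theta)=\Lambda(1+\theta)-\Lambda(1)$. Markov's inequality, the bound $\tilde\Lambda'(1)\le0$, and (15) give
$$D\ge-\tilde\Lambda(1)\ge\tilde\Lambda'(1)-\tilde\Lambda(1)=\int_0^1\theta\tilde\Lambda''(\theta)\,d\theta\ge\tilde{\mathbb E}|\nabla X|^2\int_0^1\frac{\theta\,d\theta}{2(1+\theta)^3}=\frac{\tilde{\mathbb E}|\nabla X|^2}{16}.$$
The law $\tilde{\mathbb P}(\cdot\mid E)$ has relative entropy $D$ with respect to $\tilde{\mathbb P}$. By Lemma 4(ii) and the triangle inequality,
$$\tilde{\mathbb E}\big[|\nabla X|^2\mid E\big]\le(4+\sqrt2)^2D.$$

Apply Lemma 4(i) under $\tilde{\mathbb P}$ to $f=\max\{X,0\}$. Since $f$ vanishes off $E$, Jensen's inequality under $\tilde{\mathbb P}(\cdot\mid E)$ shows that the left side is at least $D\,\tilde{\mathbb E}f^2$. Dividing by $D\,\tilde{\mathbb P}(E)>0$ gives
$$\tilde{\mathbb E}[X^2\mid E]\le2(4+\sqrt2)^2<64.$$
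Hence $\tilde{\mathbb E}[X\mid E]\le8$, and so
$$\mathbb E[e^X\mid E]=\frac1{\tilde{\mathbb E}[e^{-X}\mid E]}\le e^8.$$
A last use of Jensen's inequality gives $\mathbb E[e^{X/8}\mid E]\le e$. ∎

The next lemma is a standard Paley–Zygmund estimate.

**Lemma 6.** *A Gaussian quadratic $X$ with variance $\sigma^2$ satisfies $\mathbb P(X\ge\mathbb EX+\sigma/16)\ge1/256$.*

*Proof.* Assume $\sigma>0$ and put $Y=X-\mathbb EX$. By (15), the fourth cumulant is $\sum_i(3\omega_i^4+12\omega_i^2g_i^2)\le12\sigma^4$, so $\mathbb EY^4\le15\sigma^4$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma^3/(\mathbb EY^4)^{1/2}\ge\sigma/4$. Therefore
$$\sigma/8\le\mathbb E\max\{Y,0\}\le\sigma/16+\sigma\,\mathbb P(Y\ge\sigma/16)^{1/2},$$
which proves the claim. ∎

### B. Proof of Lemma 2

Write $\hat A_k=\Sigma^{-1/2}A_k\Sigma^{1/2}$ and $\hat F_k=\Sigma_y^{-1}F_k\Sigma^{1/2}$, and let $M$ be the Hessian in question. For $z=(z_s,\dots,z_{t-1})$, set $y_s=0$ and $y_{k+1}=\hat A_ky_k+z_k$. Then $\Sigma^{1/2}y_k$ is the part of $x_k$ that is linear in $z$. The map $z\mapsto y=(y_{s+1},\dots,y_t)$ is a linear bijection, and
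$$|z|\le\big(1+\max_k\|\hat A_k\|\big)|y|.$$

Write $z^\top Mz=y^\top\mathcal My$ with $\mathcal M$ symmetric. The $k$th summand of (2) involves only $x_k$ and $x_{k+1}$, so $\mathcal M$ is block tridiagonal. The only term of $\ell_t$ coupling $y_k$ and $y_{k+1}$ is $(\hat F_ky_k)^\top[0\ \ I]\,y_{k+1}$. The corresponding off-diagonal block of $\mathcal M$ has norm $\|\hat F_k\|$. Hence the principal submatrix on $(y_k,y_{k+1})$ has a unit eigenvector whose eigenvalue has modulus at least $\|\hat F_k\|$.

Choose such a vector for each $k=s+1,s+4,\dots$ with $k\le t-1$, and extend it by zeros. This gives $\lfloor(t-s+1)/3\rfloor\ge(t-s-1)/3$ orthonormal vectors. They are also $\mathcal M$-orthogonal, because their supports are separated by a block.

On the span of the vectors with positive eigenvalue,
$$z^\top Mz=y^\top\mathcal My\ge\min_k\|\hat F_k\|\,|y|^2\ge\delta|z|^2.$$
On the span of the others, $z^\top Mz\le-\delta|z|^2$. The Courant–Fischer theorem completes the proof. ∎

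### C. Proof of Lemma 3

The matrices $M_t$ and $P_t$ do not depend on $x_0,\bar v,f^d$, so we set these to zero. Then $\ell_t=\frac12z^\top M_tz$. By (4), for all $x$ and $u$,
$$2r_k(x,u)+|Ax+u|_{P_{k+1}}^2=|x|^2_{P_k}+|u+K_kx|^2_{H_k}.\tag{17}$$

Fix any $z$. Apply (17) along the closed-loop trajectory with $x=x_k$ and $u=u_k+w_k$. For this choice, $Ax+u=x_{k+1}$ and $u+K_kx=w_k$. The second component of $u$ is $\Sigma_y\xi_k$. Summing over $k<t$, and using (3) and $P_t\succeq0$, we get
$$(\lambda_0-\lambda)\sum_{k<t}|\xi_k|^2\le\sum_{k<t}|w_k|^2_{H_k}\le\max_k\|\Sigma^{1/2}H_k\Sigma^{1/2}\|\,|z|^2.$$
Finally, (2) gives $z^\top M_tz=2\ell_t\le\sum_{k<t}|\xi_k|^2$. ∎

### D. Proof of Theorem 1

Let $\vartheta=1/(\delta+2\kappa+8\nu)$ and $\eta=\vartheta/16$. Then $\vartheta\delta\le1$ and $\gamma=(\vartheta\delta)^2/14000$.

*Step 1: overshoot.* Fix $t$ and let $X=\ell_t-h$. Since $\vartheta\kappa\le1/2$ and $8\vartheta\nu\le1$, inequality (16) gives
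$$\Lambda'(\vartheta)\le\mathbb E\ell_t-h+8\vartheta\operatorname{Var}\ell_t\le0.$$
By Lemma 5, $\mathbb E[e^{\eta X};E_t]\le e\,q_t$.

*Step 2: joint exceedances.* Let $1\le s<t$. Given $\mathcal F_s$, the variable $X$ is a Gaussian quadratic. Its Hessian is a principal submatrix of $M_t$, so its eigenvalues $\omega_i$ are at most $\kappa$. Let $\Lambda_s(\theta)=\log\mathbb E[e^{\theta X}\mid\mathcal F_s]$.

In (15), each term containing $g_i$ is convex in $\theta$ and vanishes at $0$. These terms contribute nonnegatively to $\frac12\Lambda_s(\eta)-\Lambda_s(\eta/2)$, and so
$$\tfrac12\Lambda_s(\eta)-\Lambda_s(\eta/2)\ge\frac14\sum_i\log\Big(1+\frac{\eta^2\omega_i^2}{4(1-\eta\omega_i)}\Big).$$
If $|\omega_i|\ge\delta$, the fraction is at least
$$\frac{(\eta\delta)^2}{4(1+\eta\delta)}\ge\frac{(\vartheta\delta)^2}{1088},$$
so the logarithm is at least $(\vartheta\delta)^2/1089$. The other summands are nonnegative. Lemma 2 and $12\cdot1089<14000$ now give
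$$\mathbb E[e^{\eta X/2}\mid\mathcal F_s]\le e^{-\gamma(t-s-1)}\,\mathbb E[e^{\eta X}\mid\mathcal F_s]^{1/2}.$$

Use $\mathbb I_{E_t}\le e^{\eta X/2}$, the fact that $E_s\in\mathcal F_s$, and the Cauchy–Schwarz inequality to obtain
$$\mathbb P(E_s\cap E_t)\le e^{-\gamma(t-s-1)}\sqrt{q_s\,\mathbb E[e^{\eta X};E_s]}\le e^{-\gamma(t-s-1)}\sqrt{q_s(q_s+e\,q_t)}.\tag{18}$$
The last inequality uses $e^{\eta X}\le1$ off $E_t$, and Step 1 on $E_t$.

*Step 3: summation.* Fix a lag $j\ge1$. By (18), Cauchy–Schwarz and $\sqrt{1+e}<2$,
$$\sum_s\mathbb P(E_s\cap E_{s+j})\le2e^{-\gamma(j-1)}W_0.$$
Since $(1-e^{-\gamma})^{-1}\le1+1/\gamma$, it follows that
$$\sum_{t-s>m}\mathbb P(E_s\cap E_t)\le2(1+1/\gamma)e^{-\gamma m}W_0.\tag{19}$$

Let $S=\sum_t\mathbb I_{E_t}$. Then $\mathbb ES=W_0$, and (19) with $m=0$ gives $\mathbb ES^2\le(5+4/\gamma)W_0\le5W_0/\gamma$. The inequalities $\mathbb P(S\ge1)\le\mathbb ES$ and $(\mathbb ES)^2\le\mathbb P(S\ge1)\,\mathbb ES^2$ prove (12).

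Next, $P_{\rm det}=\sum_t\mathbb P(E_t\setminus\bigcup_{s<t}E_s)$. Comparing this with (10) term by term shows that $W_m-P_{\rm det}$ lies between $0$ and the left side of (19). Now $W_0\le5P_{\rm det}/\gamma$ and $10(1+\gamma)\le11$ give (13).

*Step 4: the constant.* By (6) and $\|A\|\le2$, we have $\|A_t\|\le\|R^{-1}\|(2\|R\|+\|N_t\|)$. Together with Assumption 1, this bounds $\delta$ below in terms of the listed quantities.

Taking $u=-Ax$ in (17) gives $|x|^2_{P_k}\le2r_k(x,-Ax)$ for $k<T$, where $r_k$ is evaluated with $\bar v=f^d=0$. Together with $\|P_T\|=\|T_v\|$, this bounds every $\|H_t\|$ in terms of the listed quantities. For $\lambda<\lambda_0$, Lemma 3 then bounds $\kappa$. Hence $\gamma\ge c(1+\nu)^{-2}$. ∎

### E. Proof of Theorem 2

Fix $\lambda\in(0,\lambda_0)$. The constants $C$ and $\rho\in(0,1)$ may depend on $\lambda$ and the model data, but not on time indices, $T$ or $U$.

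*Step 1: reduction to a stable system.* Let the rows of $\Pi$ form an orthonormal basis of the row space of $F^c$. Put $B=\operatorname{diag}(I,\Pi)$ and $\tilde x=Bx=(v,\Pi p)$. If $F^c=0$, this means $\tilde x=v$. Then
$$\tilde x_{t+1}=BAB^\top\tilde x_t+B(u_t+w_t).$$
The costs and $\phi$ depend on $x$ only through $\tilde x$, so the value function and the optimal feedback do too. The reduced system is controllable because $B$ is onto. By (3), the quadratic part of the running cost is positive definite in $(\tilde x,u)$.

We use the following standard result [21], [22]. For a controllable system with a positive definite stage cost, the Riccati iterates from a positive semidefinite terminal matrix converge geometrically. Their limit is the stabilizing solution of the algebraic Riccati equation, and it depends continuously on the coefficients.

Thus $(P_t,H_t,K_t)=(P,H,K)+O(\rho^{T-t})$, and $\tilde A=B(A-K)B^\top$ has spectral radius less than one. In a norm adapted to $\tilde A$, the matrices $\tilde A_t=BA_tB^\top$ are uniform contractions, except for a bounded number of final steps. Hence
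$$\|\tilde A_{t-1}\cdots\tilde A_s\|\le C\rho^{t-s}.$$
By (5), after increasing $\rho$ if necessary, we also have $a_t=a+O(\rho^{T-t})$ for some $a$.

Under the limiting feedback $u=-Kx+a$, the reduced state has a unique stationary Gaussian law, which depends continuously on $\lambda$. Write $\bar{\mathbb E}$ for expectation under this law, and define the continuous function
$$\mu(\lambda)=\bar{\mathbb E}\big[\phi^\top b-\tfrac12|\phi|^2\big].$$

*Step 2: moments.* Given $\mathcal F_s$ and $k\ge s$, the mean of $\tilde x_k$ differs from its stationary value by $O((1+|\tilde x_s|)\rho^{k-s}+\rho^{T-k})$. Its covariance differs by $O(\rho^{k-s}+\rho^{T-k})$. Summing over $k$ gives
$$\big|\mathbb E[\ell_t-\ell_s\mid\mathcal F_s]-(t-s)\mu(\lambda)\big|\le C(1+|\tilde x_s|^2).\tag{20}$$
In the same way, $J_T^*(\lambda)/T$ converges to the stationary mean of the running cost.

The $k$th summand of $\ell_t$ is a quadratic polynomial in $(\tilde x_k,z_k)$ with bounded coefficients. The means $\mathbb E\tilde x_k$ are bounded. By Step 1 and Young's convolution inequality, the linear map $z\mapsto(\tilde x_k-\mathbb E\tilde x_k)_k$ has bounded operator norm. Hence $\|M_t\|\le C$ and $|g_t|^2\le Ct$. Since $M_t$ has order $2nt$, we conclude that
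$$\|M_t\|\le C,\qquad\operatorname{Var}\ell_t\le Ct,\qquad|\mathbb E\ell_t-t\mu(\lambda)|\le C.\tag{21}$$

*Step 3: concavity.* Using the $\lambda$-optimal control at intensity $\lambda'$ shows that $J_T^*(\lambda')\le J_T^*(\lambda)-(\lambda'-\lambda)\mathbb E\ell_T$. Dividing by $T$ and taking limits gives
$$\bar J(\lambda')\le\bar J(\lambda)-(\lambda'-\lambda)\mu(\lambda).$$
So $\bar J$ is concave, with the continuous supergradient $-\mu$. Thus $\bar J'=-\mu$, and $\mu$ is nondecreasing. To obtain $\lambda_c$, it remains to show that $\mu(\lambda)<0$ for small $\lambda$.

If $F^c=0$, this follows from (14), since $\bar{\mathbb E}|\phi|^2>0$.

Otherwise, take $x=(0,p)$ with $p\neq0$ in the row space of $F^c$. Then $Ax=x$, so the limit of (4) gives
$$|Kx|_H^2=x^\top Qx=\lambda|\Sigma_y^{-1}F^cp|^2.$$
Since $H\succeq R$, we have $Kx\to0$ as $\lambda\downarrow0$. By (6), $A-K$ stays bounded. Hence $\tilde A^iBx\to Bx\ne0$ for every fixed $i$. The stationary covariance $\sum_{i\ge0}\tilde A^iB\Sigma B^\top(\tilde A^i)^\top$ therefore has trace tending to infinity.

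On the other hand, comparison with the control $u=-Ax$ shows that $\bar J(\lambda)$ stays bounded above as $\lambda\downarrow0$. By (3), so do $\bar{\mathbb E}|v|^2$ and $\bar{\mathbb E}|b|^2$. Thus $\bar{\mathbb E}|\Pi p|^2\to\infty$. Since $F^c\Pi^\top$ is injective, $\bar{\mathbb E}|\phi|^2\to\infty$ as well, and
$$\mu(\lambda)\le\bar{\mathbb E}|b|^2-\tfrac14\bar{\mathbb E}|\phi|^2\to-\infty.$$

*Step 4: proof of (a).* Here $\mu=\mu(\lambda)<0$. Let $C$ be the constant in (21). By (16), for $0<\theta\le1/(2C)$,
$$\log\mathbb Ee^{\theta\ell_t}\le\theta C+t\theta(\mu+4\theta C).$$
So for some small $\theta_0>0$, the moment $\mathbb EL_t^{\theta_0}$ decays geometrically in $t$, uniformly in $T$. In particular, $\theta^*\ge\theta_0$.

For $\theta_0<\theta<\theta^*$, apply Hölder's inequality between $\theta_0$ and an exponent in $(\theta,\theta^*)$. This shows that $\mathbb EL_t^\theta$ also decays geometrically. For $0<\theta<\theta_0$, Jensen's inequality gives the same conclusion. Hence $U^\theta P_{\rm det}\le\sum_t\mathbb EL_t^\theta$ is bounded for every $\theta\in(0,\theta^*)$. The case $\theta\le0$ is trivial.

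Conversely, suppose that $U^\theta P_{\rm det}\le C'$ for some $\theta>0$ and all $T$ and $U>1$. Then $\mathbb P(\ell_t\ge y)\le C'e^{-\theta y}$ for all $y>0$. So $\mathbb EL_t^{\theta'}$ is uniformly bounded for each $\theta'\in(0,\theta)$, which forces $\theta\le\theta^*$.

Finally, if $h\ge C$, then (21) gives $h-\mathbb E\ell_t\ge|\mu|t>0$ and $\nu\le C/|\mu|$. Theorem 1 then applies, with $\gamma$ bounded below independently of $T$ and $U$.

*Step 5: proof of (b).* Here $\mu(\lambda)\ge0$. By Step 4 of Appendix D, $\delta\ge\delta_0>0$ for all $T$. Given $\mathcal F_s$, the variable $\ell_t$ is a Gaussian quadratic. Its mean is at least $\ell_s-C(1+|\tilde x_s|^2)$ by (20), and its variance is at least $\delta_0^2(t-s-1)/6$ by Lemma 2. By Lemma 6, $\mathbb P(E_t\mid\mathcal F_s)\ge1/256$ outside the event
$$\mathcal B_{s,t}=\Big\{h-\ell_s+C(1+|\tilde x_s|^2)>\tfrac{\delta_0}{16}\sqrt{(t-s-1)/6}\Big\}\in\mathcal F_s.$$

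For fixed $s$, the expectation $\mathbb E(|\ell_s|+|\tilde x_s|^2)$ is bounded uniformly in $T$. Given $\varepsilon>0$, Markov's inequality lets us choose $0=t_0<t_1<\cdots$, independent of $T$, such that $\mathbb P(\mathcal B_{t_i,t_{i+1}})\le\varepsilon$ whenever $T\ge t_{i+1}$.

Let $\pi_i$ be the probability that no $E_t$ with $t\le t_i$ occurs. Then $\pi_{i+1}\le\frac{255}{256}\pi_i+\varepsilon$. For $T\ge t_i$, it follows that
$$1-P_{\rm det}\le(255/256)^i+256\varepsilon.$$
Letting $T\to\infty$, then $i\to\infty$, and then $\varepsilon\downarrow0$ proves (b). ∎
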